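\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PSPACE}{\textup{\textsc{PSpace}}}
\newcommand{\EXPTIME}{\textup{\textsc{ExpTime}}}
\newcommand{\EXPSPACE}{\textup{\textsc{ExpSpace}}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lr}{\langle\,}
\newcommand{\rr}{\,\rangle}
\newcommand{\move}{\xrightarrow{\text{move}}}
\newcommand{\wcr}[1]{\xrightarrow{\text{w-create}(#1)}}
\newcommand{\scr}[1]{\xrightarrow{\text{s-create}(#1)}}
\newcommand{\tmove}{\textup{move}}
\newcommand{\trel}{\textup{relabel}}
\newcommand{\tw}{\textup{w-create}}
\newcommand{\ts}{\textup{s-create}}
\newcommand{\voff}{\mathsf{off}}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vout}{\mathsf{out}}
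\newcommand{\idle}{\mathsf{idle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Complexity of Reconnecting a Dynamic Network:\\
A Complete Classification of Reachability Connectivity Games by Rule Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reachability connectivity games of Gr\"uner, Radmacher and Thomas are studied. In these games Destructor deletes nodes of a network, while Constructor tries to make the network connected by moving indestructible (``strong'') nodes, by relabeling nodes, or by creating weak or strong nodes next to existing strong ones. For each of the sixteen combinations of these four rule types we determine whether the winner can be decided and, if so, the exact complexity. Our main result is that the game is \EXPTIME-complete already without labels, without creation, and with a single strong node. Constructor may need $2^{n^{\Omega(1)}}$ moves to win on $n$ nodes. This refutes the conjecture that labels make non-expanding games harder, as well as a published polynomial bound on the number of moves. The published \PSPACE{} upper bound fails unless \PSPACE{} equals \EXPTIME. We also show, unconditionally, that the number of strong nodes needed to reconnect an unlabeled network cannot be approximated within $n^{1-\varepsilon}$ in polynomial time. Games with creation rules only, whose decidability was open, are \EXPSPACE-complete. Strong creation together with movement is undecidable.
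\end{abstract}

\section{Introduction and Motivation}

The synthesis of a controller is commonly phrased as a game against a hostile environment. When the system is a communication network, the environment attacks the very graph on which the game is played. Gr\"uner, Radmacher and Thomas~\cite{GRT11} analyzed \emph{connectivity games} for this situation. In each round \emph{Destructor} may delete a node, provided that it is not \emph{strong}. Then \emph{Constructor} may apply one of her rules. She can \emph{move} the strongness of a node to a neighbor, which is thereby restored if it was deleted. She can \emph{relabel} adjacent nodes. Or she can create a weak or a strong node next to some strong nodes (\emph{w-create}, \emph{s-create}). In the reachability game the network is initially disconnected, and her task is to connect it.

The guiding question of~\cite{GRT11} is which powers of Constructor leave the game algorithmically solvable, and at what cost. For reachability the answer was partial. Two combinations of rule types were shown to be undecidable, and no nontrivial decidable case received matching bounds. The authors asked whether games with creation rules only are decidable. They also conjectured that \emph{unlabeled} games, in which strong nodes just move freely, are easier than general games without creation.

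We settle the reachability problem for all combinations of rule types. For a set $\cT$ of types, let $\Reach(\cT)$ be the problem of deciding whether Constructor wins a given game whose rules have types in~$\cT$. The network, the labels and the rules are part of the input, and each creation rule involves at least one strong node.

\begin{theorem}\label{thm:main}
Let $\cT\subseteq\{\tmove,\trel,\tw,\ts\}$.
\begin{enumerate}
\item If $\cT$ includes $\{\ts,\tmove\}$, $\{\ts,\trel\}$ or $\{\tw,\tmove\}$, then $\Reach(\cT)$ is undecidable.
\item Otherwise, if $\ts\in\cT$, it is \EXPSPACE-complete.
\item Otherwise, if $\tmove\in\cT$ or $\tw\in\cT$, it is \EXPTIME-complete.
\item In the remaining cases Destructor always wins.
\end{enumerate}
\end{theorem}

The last two combinations in item~1 are due to~\cite[Theorem~4.1]{GRT11}, and in item~4 Destructor wins by doing nothing. The rest follows from Theorems~\ref{thm:undec}, \ref{thm:upper}, \ref{thm:lower} and~\ref{thm:unlabeled}. Table~\ref{tab:results} compares the classification with the earlier bounds.

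\begin{table}[t]
\centering\small
\begin{tabular}{lll}\toprule
allowed rules & status in~\cite{GRT11} & classification\\ \midrule
\textbf{expanding}\\
\enspace s-create, relabel (or more) & undecidable & undecidable\\
\enspace w-create, move (or more) & undecidable & undecidable\\
\enspace s-create, move & not treated & undecidable\\
\enspace s-create, with or without w-create & open & \EXPSPACE-complete\\
\enspace w-create, with or without relabel & not treated & \EXPTIME-complete\\
\textbf{non-expanding} & \PSPACE-hard, in \EXPTIME & \EXPTIME-complete\\
\textbf{unlabeled} & \NP-hard, claimed in \PSPACE & \EXPTIME-complete\\ \bottomrule
\end{tabular}
\caption{The dynamic reachability problem.}\label{tab:results}
\end{table}

The last line of the table is our main result. Unlabeled games are \EXPTIME-complete even with \emph{one} strong node, and even on split graphs, which consist of a clique and an independent set (Theorem~\ref{thm:unlabeled}). The memory of a computation is held entirely in the set of deleted nodes. Constructor cannot write to this memory herself, but a threat to connect the network forces Destructor to do it for her. The construction also shows that the polynomial bound on the number of moves in~\cite[Lemmas~4.6 and~4.7]{GRT11} is incorrect (Remark~\ref{rem:conflict}).

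For applications, \cite{GRT11} proposes to ask how many strong nodes a network needs. We show that the reachability version of this question is intractable even approximately. For every fixed $\varepsilon\in(0,1)$ it is \EXPTIME-hard to tell whether one strong node suffices for an unlabeled network with $n$ nodes, or whether $n^{1-\varepsilon}$ strong nodes fail however they are placed on the active nodes (Theorem~\ref{thm:gap}).

Section~\ref{sec:model} fixes the model. Section~\ref{sec:exp} treats games with creation rules and Section~\ref{sec:nonexp} games without them. These two sections can be read independently. Section~\ref{sec:persp} lists some remaining questions.

\paragraph{Related Work.}
The model goes back to Radmacher and Thomas~\cite{RT08}. Our references to numbered statements and open questions are to the conference paper~\cite{GRT11}. Its extended version~\cite{GRT13} and the thesis~\cite{Rad12} were not available to us.

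Connectivity games descend from van Benthem's sabotage games~\cite{Ben05}, where deletions are permanent and solving the game is \PSPACE-complete~\cite{LR03}. Variants in which the saboteur has a budget are \EXPTIME-complete when he can redistribute it~\cite{BGH15}, or when his opponent has limited observation~\cite{RBT23}. In these games the saboteur obstructs his opponent's movement, which Destructor cannot do in an unlabeled connectivity game.

Our main reduction passes through a formula game in the tradition of Stockmeyer and Chandra~\cite{SC79}. Its moves resemble those of the \emph{eviction game} from graph protection (see~\cite{KM16}), which Virgile~\cite{Vir24} proved \EXPTIME-complete for a given initial position of the guards. We need a version with arbitrary clauses and prove its hardness directly. Letting one player challenge the other's encoding is a standard device, used for example in~\cite{BGH15}.

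For creation rules we adapt the strict strategies that~\cite{GRT11} introduced for safety games. We combine them with the bounds of Lipton~\cite{Lip76} and Rackoff~\cite{Rac78} on coverability in Petri nets.

\section{Dynamic Networks and Register Games}\label{sec:model}

A \emph{network} consists of a finite undirected graph $(V,E)$, sets $S\subseteq A\subseteq V$ of \emph{strong} and \emph{active} nodes, and a labeling of $V$ over a finite alphabet~$\Sigma$. The nodes in $A\setminus S$ are \emph{weak}, and those outside $A$ are \emph{deleted}. The words \emph{connected}, \emph{component} and \emph{isolated} always refer to the subgraph induced by~$A$.

A \emph{game} is given by a disconnected network and a finite set of rules. The players alternate, Destructor moves first, and either player may skip a turn. A move of Destructor deletes one weak node. A move of Constructor applies one rule.
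\begin{description}
\item[Relabeling rule:] $\lr a,b\longrightarrow c,d\rr$ replaces the labels $a,b$ of two adjacent active nodes by $c,d$. A rule may also consist of a sequence of such steps.
\item[Movement rule:] $\lr a\move b\rr$ applies to a strong node $u$ labeled $a$ and a neighbor $v\notin S$ labeled~$b$. Afterwards $u$ is weak and $v$ is strong. If $v$ was deleted, we say that it is \emph{restored}.
\item[Creation rule:] $\lr a_1,\dots,a_n\wcr{c}a_1',\dots,a_n'\rr$, where $n\ge1$, applies to any $n$ distinct strong nodes labeled $a_1,\dots,a_n$. They receive the labels $a_1',\dots,a_n'$, and a new weak node labeled $c$ is joined to all of them. With s-create in place of w-create, the new node is strong.
\end{description}
Constructor wins as soon as the network is connected, and Destructor wins if this never happens. A game without creation rules is \emph{non-expanding}. A game is \emph{unlabeled} if there is just one label $a$ and the only rule is $\lr a\move a\rr$.

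Our \EXPTIME{} lower bounds start from the following form of alternating computation. A \emph{register game} has registers $1,\dots,n$ with explicitly listed finite domains $D_1,\dots,D_n$, an initial valuation, and a \emph{goal value} $\star\in D_1$ that register~1 does not hold initially. It also has a list of \emph{commands} $g=(i,a,j,c,B)$, where $i\ne j$, $a\in D_i$, $c\in D_j$, $B\subseteq D_i\setminus\{a\}$ and $1\le|B|\le2$. The \emph{guard} of $g$ holds if register $j$ contains~$c$. The command is \emph{enabled} if, in addition, its \emph{target} register $i$ contains~$a$. In each round Eve selects an enabled command, and Adam writes a value of his choice from $B$ into the target. Eve wins when register~1 contains~$\star$. She loses if she gets stuck earlier or the play is infinite.

\begin{lemma}\label{lem:register}
Deciding whether Eve wins a register game is \EXPTIME-hard. Moreover, for each $m$ there is a register game of size polynomial in $m$ that Eve wins, although no play reaches the goal within $2^m$ rounds.
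\end{lemma}
\begin{proof}
Alternating polynomial space equals \EXPTIME~\cite{CKS81}. Take a polynomially space-bounded alternating machine in which each non-halting configuration has one or two applicable transitions. Use one register per tape cell, and let register~1 hold the pair $(q,h)$ of state and head position.

Commands guarded by the content of cell $h$ replace $(q,h)$ by $(\tau,h)$ for an applicable transition~$\tau$. For an existential state we use one command per transition, and for a universal state one command whose set $B$ offers all of them. For an accepting state we take $B=\{\star\}$. Commands guarded by $(\tau,h)$ write the symbol prescribed by $\tau$ into cell~$h$, unless it is already there. A command guarded by this symbol in cell $h$ replaces $(\tau,h)$ by the next state and head position. Eve wins exactly if the machine accepts.

For the second claim, apply this to a deterministic machine that counts to $2^m$ in binary and then accepts.
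\end{proof}

\section{Results for Expanding Games}\label{sec:exp}

\paragraph{The Missing Undecidable Case.}
With strong creation and movement, the number of non-strong nodes is constant. We call these nodes \emph{holes} and think of a movement rule as moving a hole in the opposite direction. A creation rule can check that a hole is absent from a node, but not that it has arrived somewhere. We therefore let the winning condition verify all zero tests of a counter machine at once, at the end of the play.

\begin{theorem}\label{thm:undec}
$\Reach(\{\ts,\tmove\})$ is undecidable.
\end{theorem}
\begin{proof}
Consider a two-counter machine with instructions ``$q$: increment counter $i$ and go to $p$'' and ``$q$: if counter $i$ is zero go to $p$, otherwise decrement it and go to $p'$''. It is undecidable whether the machine reaches $q_{\rm stop}$ from $q_0$ with empty counters~\cite{Min67}. We may assume that it empties both counters before it stops.

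In the initial network a \emph{control node} labeled $q_0$ is adjacent to six nodes that form three disjoint edges. For $i=1,2$, one edge has the labels $0_i$ and $n_i$. Both ends of the third edge are labeled~$\diamond$. Each of the four nodes labeled $0_i$ or $\diamond$ has a \emph{leaf}, by which we mean a neighbor of degree one labeled~$\times$. The two $0_i$-nodes and one $\diamond$-node are deleted, and all other nodes are strong.

For $i=1,2$ we take the following rules. Rule (I) is included for every increment of counter $i$, and rules (D) and (Z1)--(Z3) for every test of counter~$i$.
\begin{align*}
\text{(L)}\ &\lr n_i\scr{\times}e_i\rr &
\text{(Z1)}\ &\lr q,e_i\scr{n_i}\dot q,g_i\rr\\
\text{(I)}\ &\lr q,e_i\scr{n_i}p,1_i\rr &
\text{(Z2)}\ &\lr \dot q,e_i\scr{n_i}\ddot q,0_i\rr\\
\text{(D)}\ &\lr q,1_i\scr{\times}p',0_i\rr &
\text{(Z3)}\ &\lr \ddot q,g_i\scr{\times}p,\times\rr
\end{align*}
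We add the halting rule
\[
\text{(H)}\ \lr q_{\rm stop},n_1,n_2\scr{\times}\times,0_1,0_2\rr
\]
and the rules $\lr a\move b\rr$ for $(a,b)\in\{(0_i,0_i),(0_i,g_i),(g_i,0_i),(\diamond,\diamond)\}$.

Let \emph{chain $i$} consist of the two initial nodes with index $i$, followed by the nodes created with label~$n_i$. It is an induced path, and all its nodes are adjacent to the control node. Until (H) is applied, its last node is the only node labeled $n_i$ or~$e_i$. Counter $i$ is represented by the number of $1_i$-nodes. A node labeled $g_i$ is a \emph{gate}, and (Z3) \emph{closes} it.

There are three holes. One stays on the $\diamond$-nodes. The others, called hole~1 and hole~2, stay on their chains and can only enter nodes labeled $0_i$ or~$g_i$. A node labeled $\times$ stays strong and gets no new neighbors, so leaves remain leaves. By (L), every node on which a hole can lie has a leaf, except for the two last chain nodes after (H).

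Suppose that the machine stops. Destructor has no influence on which rules are applicable. Constructor follows the run, applying (L) only immediately before she needs the label~$e_i$. She keeps hole $i$ beyond all closed gates. At a successful zero test there is no $1_i$-node. So after (Z1) and (Z2) she can move hole $i$ through the new gate to the $0_i$-node behind it, and then apply (Z3). At the end she applies (H) and moves holes 1 and~2 to the last nodes of their chains. Finally she moves the third hole, after which both $\diamond$-nodes are active. Now every node with a leaf is active, and every node other than the control node is a leaf or is adjacent to the control node. The network is connected.

Conversely, let Destructor delete the vacated node after each movement and skip otherwise. Then at most one hole is active at any time. Suppose that the network becomes connected. At that moment no deleted node has a leaf. So the hole on the $\diamond$-nodes is the active one, (H) has been applied, and holes 1 and~2 lie on the last nodes of their chains.

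Consider any application of (Z3) for counter $i$ in this play. The gate is strong at that time, and no hole can pass it later. Hence hole $i$ was already beyond the gate. It had therefore visited all earlier nodes of the chain, and a visited node never receives the label~$1_i$. The two nodes behind the gate did not carry $1_i$ either. Thus counter $i$ was zero. The labels of the control node consequently trace a correct run that ends in $q_{\rm stop}$.
\end{proof}

\paragraph{Decidable Subcases.}
We now consider games without movement rules. Call a network \emph{hopeless} if it is disconnected and some component has no strong node. Such a component never gains a neighbor, so Destructor wins by skipping forever. In the \emph{strict version} of a game, a play ends with a win for Destructor at a hopeless network, and he may skip only if there is no weak node.

A deletion can hurt Destructor, since he might remove a node that he wanted to isolate later. However, a harmless deletion is always available.

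\begin{lemma}\label{lem:strict}
A game without movement rules has the same winner as its strict version.
\end{lemma}
\begin{proof}
A winning strategy for Destructor in the strict version extends to the original game by skipping from hopeless networks.

Conversely, let $\sigma$ be winning for him in the original game. In the strict version he maintains an imagined play that follows~$\sigma$. The real network will differ from the imagined one only in that some additional weak nodes, each with a strong neighbor, are deleted. Every real move of Constructor can be copied to the imagined play.

If $\sigma$ deletes a node that is active in the real network, Destructor deletes it. Otherwise he deletes some weak node with a strong neighbor, or skips if there is no weak node. This is possible because the real network is disconnected and not hopeless. Strong nodes stay strong, so the relation between the two networks is preserved. If the real network were ever connected, the imagined one would be connected too, contrary to the choice of~$\sigma$.
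\end{proof}

Call a position of the strict version \emph{bare} if Constructor is to move and there is no weak node. From a bare position on, Destructor has no choices: he deletes each weak node directly after its creation.

\begin{lemma}\label{lem:bare}
If there are only creation rules, the winner from a bare position can be computed in exponential space.
\end{lemma}
\begin{proof}
Let $1,\dots,m$ be the active nodes of the position, which we may assume to be disconnected. Each of them is its own \emph{origin}. A newly created strong node inherits the origin of the first node used in its creation. Every strong node lies in the component of its origin. So the components at later bare positions correspond to the blocks of a partition of $\{1,\dots,m\}$.

We build a Petri net with control states. Its $N\le m^m+1$ states are these partitions and a final state. Its $d=m|\Sigma|$ counters record the number of strong nodes with each origin and label. There is a transition for every partition, every rule that turns labels $a_1,\dots,a_n$ into $a_1',\dots,a_n'$, and every tuple $o_1,\dots,o_n$ of origins. It first takes a token from each $(o_s,a_s)$ and then puts a token on each $(o_s,a_s')$, for $1\le s\le n$. If the origins meet all blocks, it enters the final state. Otherwise a weak creation keeps the partition, whereas a strong creation with new label $c$ merges the blocks that are met and adds a token to $(o_1,c)$. Constructor wins exactly if the final state is reachable.

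Since $N$ is exponential, we recall Rackoff's argument~\cite{Rac78} with its parameters. Let $w\ge1$ bound the arity of the rules. Put $L_0=N$ and $L_{i+1}=N(wL_i)^{i+1}+L_i$. We claim that if all but $i$ counters are disregarded, then every configuration that can reach the final state can do so within $L_i$ steps. This is clear for $i=0$. With $i+1$ counters, follow a successful run until it ends or some counter is at least $wL_i$. After removing cycles, this prefix has at most $N(wL_i)^{i+1}$ steps. If the run has not ended, disregard the large counter and finish within $L_i$ steps by induction. The large counter has enough tokens for these steps, which proves the claim.

Induction on $i\le d$ gives $wL_i\le(2wN)^{(d+1)^i}$. Along a shortest successful run the counters thus have exponentially many bits. We guess such a run step by step and apply Savitch's theorem.
\end{proof}

\begin{theorem}\label{thm:upper}
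$\Reach(\{\ts,\tw\})$ is in \EXPSPACE, and $\Reach(\{\tw,\trel\})$ is in \EXPTIME.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:strict} we may solve the strict version. Deleted nodes never return, so we discard them and identify isomorphic networks. Let $n$ be the initial number of nodes. If there is no weak node initially, Constructor's first position is bare. Otherwise Destructor deletes a node in every turn until a bare position occurs, while Constructor adds at most one node per turn. Hence all networks up to and including the first bare position have at most $n$ nodes.

There are exponentially many such positions, and their successors can be listed in exponential time. With creation rules only, we evaluate the bare ones by Lemma~\ref{lem:bare}. What remains is a finite reachability game of exponential size, which the usual attractor computation solves.

Without strong creation, the networks after the first bare position have at most $n+1$ nodes. The entire strict version is then a finite game of exponential size.
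\end{proof}

Both bounds are attained with a single rule type. In the second construction below, Constructor's rules cannot observe Destructor's choices, but she loses if she ignores them.

\begin{theorem}\label{thm:lower}
$\Reach(\{\ts\})$ is \EXPSPACE-hard, and $\Reach(\{\tw\})$ is \EXPTIME-hard.
\end{theorem}
\begin{proof}
For nondeterministic counter machines without zero tests, it is \EXPSPACE-hard to decide whether a state $q_f$ is reachable from $q_0$ with empty counters~\cite{Lip76}. Start with two non-adjacent strong nodes labeled $q_0$ and~$f$. A step from $q$ to $p$ becomes $\lr q\scr{i}p\rr$ if it increments counter $i$, and $\lr q,i\scr{\times}p,\times\rr$ if it decrements it. Add the rule $\lr q_f,f\scr{\times}q_f,f\rr$. Destructor can never delete anything, and the network can be connected exactly if $q_f$ is reachable.

For the second claim take a register game. The network has the following strong nodes: a control node labeled $\idle$; for each register $i$ a neighbor of the control node labeled $(i,a)$, where $a$ is the content of the register; three \emph{ports} labeled $p_0,p_1,p_2$; and an isolated node labeled~$f$. A \emph{link} is a weak node adjacent to the control node and to exactly one port. Initially each port has one link, labeled~$\times$, and there are no further nodes or edges. For each command $g=(i,a,j,c,B)$, list $B$ with repetitions as $b_0,b_1,b_2$. The rules of \emph{index} $k\in\{0,1,2\}$ are
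\begin{gather*}
\lr \idle,(i,a),(j,c),p_k\wcr{\times}g,(i,a),(j,c),p_k\rr,\\
\lr g,(i,a),p_k\wcr{\times}\idle,(i,b_k),p_k\rr,\\
\lr \idle,(1,\star),f,p_k\wcr{\times}\idle,(1,\star),f,p_k\rr.
\end{gather*}
They announce $g$, execute $g$, and finish the play, respectively. Each of them creates a link to~$p_k$.

Suppose that Eve wins. Constructor announces and executes the commands of Eve's strategy. She always uses the index of the port that has no link, or any index if there is no such port. All ports are thus linked after each of her moves, and at most one is unlinked at her next turn. The values written are legal choices of Adam. So the goal is reached, and the finishing rule connects the network.

Suppose that Adam wins. Destructor skips whenever Constructor has skipped. When each port has exactly one link, he deletes the link of some port~$p_k$. If a command has just been announced, he chooses $k$ such that $b_k$ is Adam's reply. As long as Constructor answers with index $k$, the simulation follows Adam's strategy and $f$ stays isolated. If she answers with $k'\ne k$, then $p_k$ has no link and $p_{k'}$ has two. Destructor now deletes the link of the third port, and from then on he deletes every new link at once. At each later turn of Constructor two ports are isolated, and she can link only one.
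\end{proof}

\section{Results for Non-Expanding Games}\label{sec:nonexp}

\paragraph{Eviction Games.}
An \emph{eviction game} has finitely many variables with pairwise disjoint finite domains, whose union we call~$X$, and a family $\cC$ of \emph{clauses} $C\subseteq X$. An \emph{assignment} is a set $H\subseteq X$ with exactly one element from each domain. It is \emph{valid} if it meets every clause. The game starts from a given valid assignment. In each round Eve \emph{evicts} the current value of a variable. Adam must answer with a \emph{different} value of this variable such that the assignment is valid again. Eve wins if he cannot.

There is no control state, so Eve may evict the variables in any order. To make disorderly evictions useless, we give each register value three copies, among which Adam can normally wander. Eve can force a real change only after setting a lock that singles out the current copy.

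\begin{lemma}\label{lem:eviction}
From a register game one can compute in polynomial time an eviction game with the following properties.
\begin{enumerate}
\item If Eve wins the register game, she wins the eviction game.
\item If Adam can avoid the goal for $r\in\mathbb N\cup\{\infty\}$ rounds, he can answer the first $r$ evictions.
\end{enumerate}
\end{lemma}
\begin{proof}
For register $i$ we take a variable $y_i$ with domain $D_i\times\{0,1,2\}$. The first components of these variables form a register valuation. For each command $g=(i,a,j,c,B)$ and each $\beta\in\{0,1,2\}$ we take a variable $\ell=(g,\beta)$, called a \emph{lock}, with domain $\{\voff,\vin,\vout\}$. All domains are made disjoint by renaming. A lock is \emph{on} if its value is not $\voff$. Put
\[
F_\ell=\{(a,\beta)\}\cup\bigl(B\times\{0,1,2\}\bigr).
\]
The \emph{truthful} value of $\ell$ is $\vin$ if $y_i\in F_\ell$, and $\vout$ otherwise. An assignment shall be valid exactly if
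\begin{enumerate}
\item[(V1)] register~1 does not contain $\star$, and
\item[(V2)] if exactly one lock is on and the guard of its command holds, then this lock has its truthful value.
\end{enumerate}
Condition (V1) is one clause. Condition (V2) takes two clauses for each lock $\ell$ as above:
\[
U\vee(\ell\ne\vin)\vee(y_i\in F_\ell)
\qquad\text{and}\qquad
U\vee(\ell\ne\vout)\vee(y_i\notin F_\ell).
\]
Here $U$ says that some other lock is on or that the first component of $y_j$ is not~$c$. These are disjunctions of conditions on single variables, and hence clauses in our sense. Initially all locks are off and the $y_i$ represent the initial valuation.

(1) Suppose that all locks are off, that Eve's winning strategy selects $g=(i,a,j,c,B)$, and that $y_i=(a,\beta)$. Eve evicts $\ell=(g,\beta)$, and Adam must answer $\vin$. She evicts $y_i$, and Adam must stay in $F_\ell$, so he writes a value from $B$ into register~$i$. She evicts $\ell$ again. The guard still holds and $\vout$ is not truthful, so Adam must answer $\voff$. These three evictions simulate one round. Eve's strategy leads to the goal, which (V1) forbids. So Adam is eventually unable to answer.

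(2) Adam answers the eviction of a lock as follows. If it is off, he gives it its truthful value. If it is the only lock that is on, he turns it off. If it is one of several that are on, he exchanges $\vin$ and $\vout$. In all three cases the assignment stays valid and the registers are unchanged.

Now let $y_i=(a,\beta)$ be evicted. First suppose that exactly one lock is on, and that it is $(g,\beta)$ for this same $\beta$ and an enabled command $g$ with target~$i$. This lock has the value $\vin$. Adam treats $g$ as Eve's next move in the register game and answers $(b,0)$, where $b$ is the reply of his strategy. This preserves (V2), and it preserves (V1) during the first $r$ simulated rounds.

In every other case he answers $(a,\beta')$ with $\beta'\ne\beta$. If exactly one lock $\ell=(g,\gamma)$ is on, he also ensures $\beta'\ne\gamma$, which is possible because there are three copies. The registers are unchanged. The truthful value of $\ell$ can change only if $g$ has the form $(i,a,j,c,B)$ and $\gamma=\beta$. But then the guard of $g$ fails, since otherwise we would be in the first case. So (V2) is preserved.
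\end{proof}

\paragraph{Unlabeled Games.}
Fix an eviction game from Lemma~\ref{lem:eviction}. We add every domain to $\cC$, which does not affect validity. For each \emph{side} $b\in\{0,1\}$ take a set $T_b=\{t_{b,C}:C\in\cC\}$ of \emph{test nodes} and one more node~$z_b$. Let $Z_b=T_b\cup\{z_b\}$, and let $K$ be the clique on $X\cup Z_0\cup Z_1$. Define
\[
\cN_b=\bigl\{\{z_b\},\,T_b\bigr\}\;\cup\;
\bigl\{(T_b\setminus\{t_{b,C}\})\cup\{x\} : C\in\cC,\ x\in C\bigr\}.
\]
Side $b$ is \emph{cut} if some set in $\cN_b$ consists of deleted nodes only. Destructor will have to keep both sides cut. We say that $K$ \emph{represents} an assignment $H$ if the deleted nodes of $X$ are exactly those of $H$, and each of $Z_0$ and $Z_1$ has exactly one active node.

\begin{lemma}\label{lem:sides}
\leavevmode
\begin{enumerate}
\item If $K$ represents a valid assignment, then both sides are cut, and they remain cut after the restoration of any one node.
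\item If $z_b$, $t_{b,C}$ and all nodes of $C$ are active, then side $b$ is not cut.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Before and after the restoration, at most two nodes of $Z_b$ are active. So $\{z_b\}$ or $T_b$ is entirely deleted, unless the active nodes of $Z_b$ are $z_b$ and some $t_{b,C}$. In that case the restored node lies in $Z_b$, so all nodes of the assignment are still deleted. One of them, say $x$, belongs to~$C$. Then $(T_b\setminus\{t_{b,C}\})\cup\{x\}$ is entirely deleted.

(2) Every set in $\cN_b$ contains $z_b$, $t_{b,C}$, or a node of~$C$.
\end{proof}

We next describe a strategy for each player. Both will be used twice.

Constructor's \emph{attack} applies when Eve wins. It starts when $K$ represents the current assignment, $z_0$ and $z_1$ are active, and Constructor's only strong node is adjacent to all deleted nodes of~$K$. She moves it to the value $x$ that Eve's strategy evicts. If Destructor deletes a legal answer of Adam, she continues in the same way.

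Since Eve wins, Destructor must eventually skip or delete something else. We claim that some clause $C$ then has no deleted node. If he has not deleted a node in the domain of $x$, this domain is such a clause. If he has, the node is different from the strong node $x$, so the deleted nodes of $X$ form an invalid assignment. Furthermore, at least one node $z_b$ is still active; this is the reason for having two sides. Constructor moves to $t_{b,C}$. By Lemma~\ref{lem:sides}(2) we obtain:
\begin{enumerate}
\item[(A)] The attack ends with a side that is not cut. During the attack Destructor deletes only nodes of $X$, except possibly in his last turn.
\end{enumerate}

Destructor's \emph{defense} responds to restorations in~$K$. If a node $x\in X$ is restored, he deletes Adam's answer to the eviction of~$x$. If a node of $Z_b$ is restored, he deletes the other active node of~$Z_b$. The following is immediate:
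\begin{enumerate}
\item[(B)] Suppose that $K$ represented a valid assignment before the restoration, that the restored node is the only strong node in $K$, and that Adam has an answer if one is needed. Then the defense is a legal move, and afterwards $K$ represents a valid assignment again.
\end{enumerate}

\begin{theorem}\label{thm:unlabeled}
The dynamic reachability problem is \EXPTIME-complete for non-expanding games, and already for unlabeled games on split graphs with one strong node. Moreover, for some $\delta>0$ there are arbitrarily large games of the latter kind that Constructor wins, but in which she cannot force a win within $2^{|V|^\delta}$ moves.
\end{theorem}
\begin{proof}
A non-expanding game has exponentially many positions, which gives the upper bound~\cite[Remark~4.2]{GRT11}.

For the lower bound, extend the eviction game by a dummy variable with domain $\{s,s'\}$ and initial value~$s$. It occurs in no clause except its domain. Adam can always answer its eviction, and it has no influence on the other variables. Let $H_0$ be the initial assignment, and build $K$ for the extended game. For every pair $(N_0,N_1)\in\cN_0\times\cN_1$ add a \emph{terminal} node with neighborhood $N_0\cup N_1$. This is a split graph of polynomial size. Initially the nodes in $(H_0\setminus\{s\})\cup T_0\cup T_1$ are deleted, and $s$ is the only strong node.

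If some side is not cut, every terminal has an active neighbor in the clique, and the network is connected. If both sides are cut and all terminals are active, some terminal is isolated. In particular, the initial network is disconnected. It is exactly the position in which Constructor has just restored~$s$.

If Eve wins, Constructor continues the attack from this position and wins by~(A).

Suppose that Adam can answer $r$ evictions of the original variables. Destructor begins by deleting~$s'$. He then uses the defense after each restoration and skips after all other turns of Constructor. Those other turns leave the set of active nodes unchanged. He never deletes a terminal, so all restorations take place in~$K$. By (B) and Lemma~\ref{lem:sides}(1), the network stays disconnected throughout Constructor's first $r$ moves.

Together with Lemmas~\ref{lem:register} and~\ref{lem:eviction}, the case $r=\infty$ proves \EXPTIME-hardness. For the second claim, use the register games in the second part of Lemma~\ref{lem:register}. There $r=2^m$, while $|V|$ is polynomial in~$m$.
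\end{proof}

\begin{remark}\label{rem:conflict}
Lemmas~4.6 and~4.7 of~\cite{GRT11} assert that, with one strong node, $2|V|^2-1$ moves suffice whenever Constructor wins an unlabeled game. Theorem~\ref{thm:unlabeled} refutes this unconditionally. It also shows that their consequence, membership in \PSPACE~\cite[Theorem~4.8]{GRT11}, holds if and only if $\PSPACE=\EXPTIME$. The argument in~\cite{GRT11} drops a loop of the strong node when a later loop achieves the same restoration or forces the same deletion. But the deletions that a loop forces depend on the whole set of deleted nodes. The later loop may have its effect only because the earlier one was played.
\end{remark}

\paragraph{The Number of Strong Nodes.}
Let $G$ be a disconnected unlabeled network without strong nodes. We write $\nu(G)$ for the least size of a set $S\subseteq A$ such that Constructor wins when the nodes of $S$ are made strong, and $\nu(G)=\infty$ if there is no such set.

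The defense above needs that $K$ contains only one strong node. To cope with many strong nodes, we let Destructor choose among many copies of~$K$. Bringing a second strong node into his copy will cost Constructor a move, and one spare turn will be enough for Destructor to win.

\begin{theorem}\label{thm:gap}
For every fixed $\varepsilon\in(0,1)$ it is \EXPTIME-hard to distinguish unlabeled networks with $\nu(G)=1$ from those with $|V|^{1-\varepsilon}<\nu(G)<\infty$. Hence no deterministic polynomial-time algorithm approximates $\nu$ within a factor of $|V|^{1-\varepsilon}$, even on networks where $\nu$ is finite.
\end{theorem}
\begin{proof}
Take an eviction game from Lemma~\ref{lem:eviction} with initial assignment $H_0$, its clique $K$, and a number $k\ge1$ to be fixed below. No dummy variable is needed. The network $G$ has the following parts.
\begin{itemize}
\item Two adjacent \emph{hubs}.
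\item $k+1$ \emph{ears}. An ear is a path between the hubs with nine inner nodes of its own.
\item A clique of five \emph{doors} $d_1,\dots,d_5$, each adjacent to both hubs.
\item $k+1$ disjoint \emph{chambers}. A chamber consists of a copy of $K$, five \emph{keys} $u_1,\dots,u_5$, two \emph{connectors}, and terminals. Each connector is adjacent to both hubs and to all keys and clique nodes of its chamber. The door $d_3$ is adjacent to all nodes of the copy of~$K$. For all $N_0\in\cN_0$ and $N_1\in\cN_1$, and every set $M$ that consists of one node from each of four of the five \emph{pairs} $\{d_i,u_i\}$, the chamber has a terminal with neighborhood $N_0\cup N_1\cup M$.
\end{itemize}
Initially $d_2,\dots,d_5$ are deleted, and so is $H_0\cup T_0\cup T_1$ in every chamber.

A pair is \emph{full} if both its nodes are active. A chamber is \emph{served} if each of its terminals has an active neighbor. By construction,
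\begin{equation}\label{eq:served}
\text{a chamber is served iff it has two full pairs or one of its sides is not cut.}
\end{equation}
In particular, $G$ is disconnected. As long as at most one node among the hubs, the connectors and the inner nodes of the ears is deleted, the active non-terminal nodes are connected. In that situation Constructor wins once all chambers are served.

\smallskip\noindent
\emph{The opening.} Let $d_1$ be strong. Constructor forces three stages $i=1,2,3$. At the start of stage $i$ it is Destructor's turn, $d_i$ is strong, and the active doors are $d_1,\dots,d_i$. So far he has deleted only the keys $u_1,\dots,u_{i-1}$ of one \emph{chosen} chamber. He is expected to delete $u_i$ in that chamber. In stage~1 he may do so in any chamber, which thereby becomes the chosen one. If he complies and $i<3$, Constructor moves to~$d_{i+1}$.

Suppose that he does anything else. Then every chamber has a full pair among its first $i$ pairs. For $i=1$, and for the chosen chamber, pair $i$ is full. Any other chamber had $i\ge2$ full pairs and has lost at most one. Also, for some $j\in\{4,5\}$ the key $u_j$ is active in every chamber. Constructor moves to $d_j$ and wins by~\eqref{eq:served}.

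We may therefore assume that the opening is completed. Then Constructor is to move, $d_3$ is strong, and all chambers except the chosen one have three full pairs. These chambers remain served after one more deletion of a door or key.

\smallskip\noindent
\emph{If Eve wins, then $\nu(G)=1$.} Take $S=\{d_1\}$. After the opening, Constructor starts the attack in the chosen chamber from~$d_3$. By (A) this chamber becomes served, while Destructor deletes at most one node outside its clique. So she wins. With no strong node she cannot move at all.

\smallskip\noindent
\emph{In any case $\nu(G)\le k+2$.} Make $d_1$ and all copies of $z_0$ strong. After the opening, Constructor moves from $d_3$ to a test node of side~0 in the chosen chamber, and then to a second such node. In his one intermediate turn Destructor can delete neither $z_0$ nor the first test node. With $z_0$ and two nodes of $T_0$ active, side~0 is not cut, and she wins.

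\smallskip\noindent
\emph{If Adam wins, then $\nu(G)>k$.} Let $S\subseteq A$ with $|S|\le k$. Destructor chooses a chamber that contains no strong node and deletes its key~$u_1$. From now on $K$ denotes the clique of this chamber. Call a turn of Constructor \emph{forcing} if it restores a door or a node of~$K$. As long as all her turns are forcing, Destructor answers the restoration of $d_i$ by deleting the key $u_i$ of his chamber, and he answers restorations in $K$ by the defense.

During this phase no strong node reaches a key, connector or terminal of the chamber. So the keys can be deleted as required, and a strong node can enter $K$ only from~$d_3$. The door $d_3$ is deleted initially and is never deleted again, so at most one forcing move ends there. Hence at most one strong node ever enters $K$, and (B) applies. After each of Destructor's moves, therefore, the chamber has no full pair and $K$ represents a valid assignment. By~\eqref{eq:served} and Lemma~\ref{lem:sides}(1), the chamber has an isolated terminal, and it still has one after any single restoration. If the phase never ends, Destructor wins.

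Consider the first turn of Constructor that is not forcing. It cannot restore a key of the chamber, because no neighbor of such a key is strong. So it changes the active nodes neither in the chamber nor among the doors. If Destructor now plays on an ear, the chamber will still have an isolated terminal after Constructor's following move. Thus he has two turns at his disposal.

From here on he repeats a routine of two turns. He picks an ear with no strong inner node, which exists because there are $k+1$ ears. Then he deletes the two neighbors of its midpoint, one per turn, skipping if the node is already deleted. Midpoints themselves are never deleted. The two neighbors have distance at least four from both hubs, so no strong node reaches them in the three moves of Constructor that follow the choice of the ear. The midpoint is therefore isolated from the end of this routine until the end of the next one. So the network never becomes connected.

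\smallskip
Finally, let $c$ be the number of nodes in a chamber, which is polynomial in the size of the register game. Put $k=(2c+32)^{\lceil1/\varepsilon\rceil}$. Then
\[
|V|=7+(k+1)(c+9)\le k(2c+32)\le k^{1+\varepsilon},
\]
so $|V|^{1-\varepsilon}\le k$, and the reduction takes polynomial time. The last claim of the theorem follows because polynomial time differs from \EXPTIME{} by the time hierarchy theorem.
\end{proof}

\section{Perspectives}\label{sec:persp}

Every combination of rule types makes the reachability problem trivial, \EXPTIME-complete, \EXPSPACE-complete or undecidable. Dropping labels and limiting the number of strong nodes do not make the movement game easier. Efficient algorithms will thus need restrictions of another kind. We close with some questions.
\begin{enumerate}
\item The networks of Section~\ref{sec:nonexp} contain large cliques, which let one strong node reach every test in a single move. What is the complexity of unlabeled games on planar networks, or on networks of bounded degree?
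\item The two undecidability results of~\cite{GRT11} for reachability hold even if Destructor never moves, whereas the proof of Theorem~\ref{thm:undec} needs his deletions. Is the solitaire game with strong creation and movement decidable?
\item In Theorem~\ref{thm:lower} the rules and labels grow with the input. The complexity of creation games for a fixed rule set remains to be determined.
\item Does the classification of Theorem~\ref{thm:main} carry over to the recurrence and persistence objectives proposed in~\cite{GRT11}?
\end{enumerate}

\end{document}
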